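\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
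\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{An elementary proof of the central limit theorem for the diagonal
entries of a sample precision matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $p\times n$ data matrix with i.i.d.\ entries having four moments,
and a diagonal population covariance matrix. D\"ornemann and Dette showed that
the diagonal entries of the sample precision matrix are asymptotically normal
and independent when $p/n\to y\in[0,1)$. Their proof combines a central limit
theorem for quadratic forms with a concentration theorem for the diagonal of a
random projection. We give a short proof which needs neither. We hold one row
of the data matrix fixed and project out the other rows one at a time. Each
step contributes the square of a single linear form, and the result follows
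from moment computations, Taylor's formula and the central limit theorem for
i.i.d.\ sums. The same argument covers $y=1$, provided that $n-p\to\infty$.
\end{abstract}

\section{Introduction}

The inverse of the sample covariance matrix $\hat\bS$ appears throughout
multivariate statistics. Its diagonal entries determine, for instance, the
standard errors of least squares coefficients. For normal data their law can
be read off from the inverse Wishart distribution. For other data one relies
on limit theorems, and these should allow the dimension $p$ to be comparable
to the sample size $n$.

Much of the literature in this regime works with the resolvent of $\hat\bS$.
We mention \citet{bmp} and \citet{pz} on eigenvector statistics, and
\citet{ors} on the entries of functions of $\hat\bS$. The logarithm of
$(\hat\bS^{-1})_{qq}$ is also a difference of two linear spectral statistics.
Such differences were studied by \citet{ce} for an identity population
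covariance matrix and moments of all orders, and by \citet{dd23} for general
population covariance matrices, five moments and $p/n\to y>0$.

The present paper concerns the central limit theorem (CLT) of \citet{dd22},
which assumes a diagonal population covariance matrix, four moments and
$p/n\to y\in[0,1)$. Theirs is the most direct proof known to us. It writes the
reciprocal of a diagonal entry as a multiple of $\bz^\top\bP\bz$, where $\bz$
is one row of the data matrix and $\bP$ projects onto the orthogonal
complement of the other rows. Treating $\bP$ as given leaves two tasks. The
first is a CLT for a quadratic form of large rank. It is obtained from the
martingale CLT with the help of a matrix inequality and a truncation argument
of \citet{bgk}; alternatively, one can quote Theorem 6.4 of \citet{bgm}. The
second task is to identify the variance, which involves the random sum
$\sum_j P_{jj}^2$. This is done with Theorem 3.2 of \citet{ay}.

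We show that both tasks disappear if $\bz$ is treated as given and the other
rows are revealed one by one. Each new row shortens the residual of $\bz$ by
an amount governed by one squared linear form, whose variance is close to $2$
whatever the distribution of the data. The fourth moment then enters the limit
only through the initial squared length $\|\bz\|^2$, which is a sum of
i.i.d.\ variables. No truncation is needed, and all we use about the diagonal
of a projection is that its entries lie in $[0,1]$ and add up to the rank.

Section~\ref{sec:results} states the results. The case of one entry is proved
in Section~\ref{sec:one} and that of several entries in
Section~\ref{sec:joint}. Section~\ref{sec:concl} comments on the scope of the
method.

\section{A CLT for the diagonal of the sample precision matrix}
\label{sec:results}

Let $p=p_n<n$, and let $\bX_n=(x_{ij})\in\R^{p\times n}$ have i.i.d.\ entries
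from a fixed continuous distribution with
\begin{equation}\label{eq:moments}
 \E[x_{11}]=0,\qquad \E[x_{11}^2]=1,\qquad \E[x_{11}^4]=\nu_4<\infty .
\end{equation}
Given a nonrandom positive definite matrix $\bS=\bS_n\in\R^{p\times p}$, put
$\hat\bS=n^{-1}\bS^{1/2}\bX_n\bX_n^\top\bS^{1/2}$. By continuity, a row of
$\bX_n$ lies in any given hyperplane with probability zero. Hence, almost
surely, the rows are linearly independent and $\hat\bS$ is invertible. We
write
\[
 m=n-p+1,\qquad
 Z_{n,q}=\frac{\sqrt m}{(\bS^{-1})_{qq}}
 \Big(\frac mn(\hat\bS^{-1})_{qq}-(\bS^{-1})_{qq}\Big),\qquad 1\le q\le p,
\]
and assume that, as $n\to\infty$,
\begin{equation}\label{eq:regime}
 p/n\to y\in[0,1]\qquad\text{and}\qquad m\to\infty .
\end{equation}
The indices $q$ below may depend on $n$.

\begin{theorem}[CLT for one diagonal entry]\label{thm:one}
If $\bS$ is diagonal and \eqref{eq:moments} and \eqref{eq:regime} hold, then
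\[
 Z_{n,q}\cond\mathcal N(0,\rho),\qquad \rho=2+(\nu_4-3)(1-y).
\]
\end{theorem}

The proof approximates $-Z_{n,q}$ by an i.i.d.\ sum plus a weighted sum of
centered squares of linear forms, and then removes these squares from the
characteristic function one at a time. Several of its ingredients are old.
Adding regressors successively is the idea behind the formula of \citet{yule}
for a residual variance in terms of partial correlations. Revealing rows along
the Gram--Schmidt process, and splitting the resulting quadratic forms into
diagonal and off-diagonal parts, are familiar from Girko's method of
perpendiculars for determinants; see \citet{nv} and \citet{bpz}, and
\citet{d22} for ratios of determinants. The recursion for characteristic
functions is the usual device for proving martingale limit theorems
\citep[compare][Section 35]{bill}. Our contribution is the decomposition
\eqref{eq:decomp} and the estimate of its remainder, which make these tools
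sufficient.

\begin{remark}\leavevmode
\begin{enumerate}
\item For $y<1$ the condition $m\to\infty$ is automatic, and
Theorem~\ref{thm:one} is exactly Theorem 2.1 of \citet{dd22}. The case $y=1$,
which is excluded there, requires no additional argument here.
\item The proof produces the variance in the form
\[
 \rho=(1-y)(\nu_4-1)+2y .
\]
The first term comes from the length of the $q$th row, and the second from
its angle with the span of the other rows.
\end{enumerate}
\end{remark}

For $y<1$, the next two statements contain Corollary 2.1 and Theorem 2.2 of
the same paper, respectively.

\begin{corollary}\label{cor:normal}
If $x_{11}\sim\mathcal N(0,1)$ and \eqref{eq:regime} holds, then
$Z_{n,q}\cond\mathcal N(0,2)$ for arbitrary positive definite $\bS$.
\end{corollary}

\begin{theorem}\label{thm:joint}
Fix $r\ge1$, and let $q_1,\dots,q_r\in\{1,\dots,p\}$ be distinct. Under the
assumptions of Theorem~\ref{thm:one},
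\[
 (Z_{n,q_1},\dots,Z_{n,q_r})^\top\cond\mathcal N_r(\mathbf 0,\rho\,\bI_r).
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:one}}\label{sec:one}

We write $\|\cdot\|$ for the Euclidean norm and $\|\bv\|_4^4=\sum_jv_j^4$.
Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\nu_4$, on $r$
and on the fixed argument $t$ or $\bt$ of a characteristic function.

Let $\bx\in\R^n$ be distributed like a row of $\bX_n$. The variables $x_j^2-1$
and $x_jx_l$ $(j<l)$ are centered and pairwise uncorrelated. For nonrandom
symmetric $\bA$, this gives the standard formulas
\begin{equation}\label{eq:var}
\begin{split}
 \E[\bx^\top\bA\bx]&=\tr\bA,\\
 \Var(\bx^\top\bA\bx)&=2\tr(\bA^2)+(\nu_4-3)\sum_jA_{jj}^2\lesssim\tr(\bA^2).
\end{split}
\end{equation}
We apply them conditionally whenever $\bA$ is random and independent of $\bx$.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $\bz$ be the $q$th row of $\bX_n$ and let $\bb_1,\dots,\bb_d$ be the other
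rows, where $d=p-1$. All are regarded as column vectors. For $0\le k\le d$,
let $\bP_k$ be the orthogonal projection onto $\{\bb_1,\dots,\bb_k\}^\perp$.
Its rank is $n_k=n-k\ge n_d=m$. Put
\[
 T_k=\frac{\bz^\top\bP_k\bz}{n_k},\qquad
 \mathcal F_k=\sigma(\bz,\bb_1,\dots,\bb_k).
\]
With $\bB=(\bb_1,\dots,\bb_d)$ we have
$\bP_d=\bI_n-\bB(\bB^\top\bB)^{-1}\bB^\top$. Since $\bS$ is diagonal, the
Schur complement formula gives
\begin{equation}\label{eq:schur}
 \frac{(\hat\bS^{-1})_{qq}}{(\bS^{-1})_{qq}}
 =n\big((\bX_n\bX_n^\top)^{-1}\big)_{qq}=\frac{n}{\bz^\top\bP_d\bz}.
\end{equation}
Thus $Z_{n,q}=-\sqrt m\,(T_d-1)/T_d$. By Slutsky's lemma it suffices to prove
\begin{equation}\label{eq:goal}
 \sqrt m\,(T_d-1)\cond\mathcal N(0,\rho).
\end{equation}

\subsubsection*{Step 1: Projecting out one row at a time}

For $1\le k\le d$, define
\[
 \bu_k=\frac{\bP_{k-1}\bb_k}{\|\bP_{k-1}\bb_k\|},\quad
 \bv_k=\frac{\bP_{k-1}\bz}{\|\bP_{k-1}\bz\|},\quad
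 D_k=\frac{\bb_k^\top\bP_{k-1}\bb_k}{n_{k-1}},\quad
 \xi_k=\bv_k^\top\bb_k .
\]
The $\bu_k$ are the orthonormal Gram--Schmidt vectors of $\bb_1,\dots,\bb_d$,
and $\bP_k=\bP_{k-1}-\bu_k\bu_k^\top$. The unit vector $\bv_k$ is
$\mathcal F_{k-1}$-measurable. By \eqref{eq:var}, both $\xi_k^2$ and $D_k$
have conditional mean $1$ given $\mathcal F_{k-1}$, and
\begin{equation}\label{eq:basic}
 \Var(\xi_k^2\mid\mathcal F_{k-1})\lesssim1,\qquad
 \E[(D_k-1)^2]+\E[(T_{k-1}-1)^2]\lesssim\frac1m .
\end{equation}
Next, $D_k(\bu_k^\top\bz)^2=T_{k-1}\xi_k^2$, because both sides equal
$(\bb_k^\top\bP_{k-1}\bz)^2/n_{k-1}$. Together with
$n_kT_k=(n_k+1)T_{k-1}-(\bu_k^\top\bz)^2$, this yields
\[
 n_k(T_k-T_{k-1})=T_{k-1}-(\bu_k^\top\bz)^2
 =T_{k-1}(1-\xi_k^2)+(D_k-1)(\bu_k^\top\bz)^2 .
\]
We multiply by $c_k=\sqrt m/n_k$ and sum over $k$ to obtain
\begin{equation}\label{eq:decomp}
 \sqrt m\,(T_d-1)=S_d+R+\bz^\top\bA\bz,
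\end{equation}
where
\begin{gather*}
 S_k=\sqrt m\,(T_0-1)+\sum_{l=1}^kc_l(1-\xi_l^2),\qquad 0\le k\le d,\\
 R=\sum_{k=1}^dc_k(T_{k-1}-1)(1-\xi_k^2),\qquad
 \bA=\sum_{k=1}^dc_k(D_k-1)\bu_k\bu_k^\top .
\end{gather*}
The weights satisfy $c_k\le m^{-1/2}$ and, by comparison with an integral,
\begin{equation}\label{eq:weights}
 \sum_{k=1}^dc_k^2=\sum_{j=m}^{n-1}\frac m{j^2}
 =1-\frac mn+O\Big(\frac1m\Big)\to y .
\end{equation}

The last two terms of \eqref{eq:decomp} are negligible. The summands of $R$
are martingale differences, so $\E[R^2]\lesssim1/m$ by \eqref{eq:basic} and
\eqref{eq:weights}. The matrix $\bA$ is a function of $\bb_1,\dots,\bb_d$
alone and is therefore independent of $\bz$. Hence \eqref{eq:var} gives
\[
 \E[(\bz^\top\bA\bz)^2]\lesssim\E[(\tr\bA)^2]+\E[\tr(\bA^2)]
 =2\sum_{k=1}^dc_k^2\,\E[(D_k-1)^2]\lesssim\frac1m .
\]
The equality holds because the $D_k-1$ are martingale differences and the
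$\bu_k$ are orthonormal. It remains to show that $S_d\cond\mathcal N(0,\rho)$.

\subsubsection*{Step 2: The residual has small coordinates}

Write $\bP=\bP_{k-1}$. The $j$th row of $\bP$ has squared length $P_{jj}\le1$,
so \eqref{eq:var}, applied to a matrix of rank at most one, gives
$\E[(\bP\bz)_j^4\mid\bP]\lesssim P_{jj}^2\le P_{jj}$. Summing over $j$, we get
$\E\|\bP\bz\|_4^4\lesssim n_{k-1}$. Since $\|\bv_k\|_4\le1$ and
$\|\bP\bz\|^2=n_{k-1}T_{k-1}$, Chebyshev's inequality and \eqref{eq:basic}
show that
\begin{equation}\label{eq:flat}
 \E\|\bv_k\|_4^4\le\PR\big(T_{k-1}<\tfrac12\big)
 +\frac{4\,\E\|\bP\bz\|_4^4}{n_{k-1}^2}\lesssim\frac1m .
\end{equation}

\subsubsection*{Step 3: Conclusion via characteristic functions}

A second order Taylor expansion, carried out in Lemma~\ref{lem:taylor} below,
shows that for every unit vector $\bv$ and every $s\in\R$,
\[
 \Big|\E\big[e^{is(1-(\bv^\top\bx)^2)}\big]-e^{-s^2}\Big|
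 \lesssim s^2\|\bv\|_4^4+|s|^3 .
\]
Fix $t\in\R$ and let $\varphi_k=\E[e^{itS_k}]$. We condition on
$\mathcal F_{k-1}$, apply this bound with $\bv=\bv_k$, $\bx=\bb_k$ and
$s=tc_k$, and use \eqref{eq:flat}. The result is
\begin{equation}\label{eq:rec}
 \big|\varphi_k-e^{-t^2c_k^2}\varphi_{k-1}\big|
 \lesssim\frac{c_k^2}m+c_k^3\lesssim\frac{c_k^2}{\sqrt m}.
\end{equation}
As $e^{-t^2c_k^2}\le1$, iterating \eqref{eq:rec} gives
\[
 \varphi_d=\varphi_0\exp\Big(-t^2\sum_{k=1}^dc_k^2\Big)+O(m^{-1/2}).
\]
Finally, by the CLT for i.i.d.\ sums,
\[
 S_0=\sqrt{\frac mn}\cdot\frac1{\sqrt n}\sum_{j=1}^n(z_j^2-1)
 \cond\mathcal N\big(0,(1-y)(\nu_4-1)\big),
\]
the limit being the point mass at $0$ if $y=1$. With \eqref{eq:weights} we
conclude that
\[
 \varphi_d\to\exp\Big(-\frac{t^2}2\big\{(1-y)(\nu_4-1)+2y\big\}\Big)
 =e^{-\rho t^2/2}.
\]
Hence $S_d\cond\mathcal N(0,\rho)$ by L\'evy's continuity theorem, and
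\eqref{eq:goal} follows.
\end{proof}

\subsection{Auxiliary results}

Step 3 used the case $r=1$ of the following lemma. We state it for $r$ vectors
so that it also serves in Section~\ref{sec:joint}.

\begin{lemma}\label{lem:taylor}
Let $\bv_1,\dots,\bv_r\in\R^n$ be nonrandom unit vectors, and put
\[
 \varepsilon=\sum_a\|\bv_a\|_4^4+\sum_{a\ne a'}(\bv_a^\top\bv_{a'})^2 .
\]
For $\bs\in\R^r$, the variable $Y=\sum_as_a\big(1-(\bv_a^\top\bx)^2\big)$
satisfies
\[
 \big|\E[e^{iY}]-e^{-\|\bs\|^2}\big|\lesssim\varepsilon\|\bs\|^2+\|\bs\|^3,
\]
with a constant depending only on $\nu_4$ and $r$.
\end{lemma}

\begin{proof}
Let $\mathbf M=\sum_as_a\bv_a\bv_a^\top$, so that
$Y=\tr\mathbf M-\bx^\top\mathbf M\bx$. The Cauchy--Schwarz inequality gives
$\sum_jM_{jj}^2\le\varepsilon\|\bs\|^2$, and expanding the square gives
$\big|\tr(\mathbf M^2)-\|\bs\|^2\big|\le\varepsilon\|\bs\|^2$. By
\eqref{eq:var},
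\[
 \E[Y]=0,\qquad \E[Y^2]=2\|\bs\|^2+O(\varepsilon\|\bs\|^2).
\]
Write $-Y=U+V$, where
\[
 U=\sum_jM_{jj}(x_j^2-1),\qquad V=\sum_as_aV_a,\qquad
 V_a=\sum_{j\ne l}v_{aj}v_{al}x_jx_l .
\]
Then $\E[U^2]\lesssim\varepsilon\|\bs\|^2$. Each term in the expansion of
$\E[V_a^4]$ has eight indices. No value occurs more than four times among
them, because $j\ne l$ in each factor, and the term vanishes if some value
occurs exactly once. Group the remaining terms according to which indices
coincide. The number of groups is bounded, and a group with multiplicities
$h_1,\dots,h_g\in\{2,3,4\}$, which sum to $8$, contributes at most
\[
 \prod_{\ell=1}^g\Big(\E|x_1|^{h_\ell}\sum_j|v_{aj}|^{h_\ell}\Big)\le\nu_4^2 .
\]
Thus $\E[V_a^4]\lesssim1$, and so $\E|V|^3\lesssim\|\bs\|^3$. By Taylor's
formula and $|Y|\le2\max(|U|,|V|)$,
\[
 \big|e^{iY}-1-iY+\tfrac12Y^2\big|\le\min(Y^2,|Y|^3)\le4U^2+8|V|^3 .
\]
Taking expectations, we find
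$\E[e^{iY}]=1-\|\bs\|^2+O(\varepsilon\|\bs\|^2+\|\bs\|^3)$. The claim follows,
since $|e^{-u^2}-1+u^2|\le\min(u^2,u^4)\le u^3$ for $u\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
Let $\bw$ be the $q$th column of $\bS^{-1/2}$, scaled to unit length. Then
$(\hat\bS^{-1})_{qq}/(\bS^{-1})_{qq}=n\,\bw^\top(\bX_n\bX_n^\top)^{-1}\bw$.
For normal entries, the law of $\bX_n$ is unchanged by left multiplication
with an orthogonal matrix. So the law of $Z_{n,q}$ does not depend on $\bw$,
and we may apply Theorem~\ref{thm:one} with $\bS=\bI_p$ and $\nu_4=3$.
\end{proof}

\section{Proof of Theorem \ref{thm:joint}}\label{sec:joint}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Let $\bz_1,\dots,\bz_r$ be the rows with indices $q_1,\dots,q_r$, and let
$\bb_1,\dots,\bb_d$ be the other rows, where now $d=p-r$. Define $\bP_k$ and
$n_k$ as before, and put
$\mathcal F_k=\sigma(\bz_1,\dots,\bz_r,\bb_1,\dots,\bb_k)$. Steps 1 and 2
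apply to each $\bz_a$, with $m'=n_d=m+r-1$ in place of $m$. We denote the
resulting quantities by $T_{k,a}$, $\bv_{k,a}$ and $S_{k,a}$.

\subsubsection*{The joint characteristic function}

The only new estimate is that different residuals are almost orthogonal. For
$a\ne a'$, independence gives $\E[(\bz_a^\top\bP_{k-1}\bz_{a'})^2]=n_{k-1}$.
Arguing as in \eqref{eq:flat}, we obtain
\[
 \E[(\bv_{k,a}^\top\bv_{k,a'})^2]
 \le2\,\PR\big(T_{k-1,a}<\tfrac12\big)+\frac4{n_{k-1}}\lesssim\frac1m .
\]
Thus the quantity $\varepsilon$ of Lemma~\ref{lem:taylor}, formed from
$\bv_{k,1},\dots,\bv_{k,r}$, has expectation $O(1/m)$. Fix $\bt\in\R^r$ and
let $\varphi_k=\E[\exp(i\sum_at_aS_{k,a})]$. Conditioning on
$\mathcal F_{k-1}$ and using the lemma with $\bs=c_k\bt$, we recover
\eqref{eq:rec} with $\|\bt\|^2$ in place of $t^2$. The variables
$S_{0,1},\dots,S_{0,r}$ are independent, so
$\varphi_0\to\exp(-(1-y)(\nu_4-1)\|\bt\|^2/2)$. Iteration gives
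$\varphi_d\to\exp(-\rho\|\bt\|^2/2)$, and Step 1 then shows that
\begin{equation}\label{eq:joint}
 \Big(\frac{\bz_a^\top\bP_d\bz_a-m'}{\sqrt{m'}}\Big)_{1\le a\le r}
 \cond\mathcal N_r(\mathbf 0,\rho\,\bI_r).
\end{equation}

\subsubsection*{Conclusion via Slutsky's lemma}

By \eqref{eq:schur}, $Z_{n,q_a}=\sqrt m\,(m/\Delta_a-1)$, where $\Delta_a$ is
the squared distance from $\bz_a$ to the span of all other $p-1$ rows. We have
$\Delta_a=\bz_a^\top\bP_d\bz_a-\bz_a^\top\bQ_a\bz_a$, where $\bQ_a$ projects
onto the span of the vectors $\bP_d\bz_{a'}$, $a'\ne a$. As in \citet{dd22},
this correction is harmless: $\bQ_a$ has rank $r-1$ and is independent of
$\bz_a$, so the nonnegative variable $\bz_a^\top\bQ_a\bz_a$ has mean $r-1$.
Since also $m'-m=r-1$, the vector $((\Delta_a-m)/\sqrt m)_{a\le r}$ has the
limit in \eqref{eq:joint}. In particular $\Delta_a/m\to1$ in probability, and
the theorem follows from
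\[
 Z_{n,q_a}=-\frac m{\Delta_a}\cdot\frac{\Delta_a-m}{\sqrt m}. \qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

Revealing the distinguished row first reduces the CLT for the diagonal of a
sample precision matrix to the variance formula \eqref{eq:var}, one Taylor
expansion and the classical CLT. The error terms are controlled by $n-p$
alone, which is why the cases $y=0$, $0<y<1$ and $y=1$ need no separate
treatment. The argument does rely on the independence of the rows. For
non-normal data and non-diagonal $\bS$, the rotation in the proof of
Corollary~\ref{cor:normal} in general destroys this independence, and our
proof does not apply. For that setting we refer to the resolvent approach of
\citet{dd23}.

\end{document}
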